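# z-Approximations for the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A solution is an α z-approximation if its distance from the optimum is at most α times the distance between the best and the worst solution. Hassin and Khuller obtained constants α < 1 for the traveling salesman problem and for maximum acyclic subgraph. We study their common generalization, the QUADRATIC ASSIGNMENT PROBLEM (QAP). For n facilities and arbitrary flow and distance matrices, we give a randomized polynomial time $1-\Omega(1/\sqrt n)$ z-approximation, for both minimization and maximization. No assumption is made about signs, symmetry or the triangle inequality. The exponent 1/2 is optimal unless polynomially small correlations between two unlabeled random graphs can be detected in polynomial time.

The same method gives a $1-\Omega(1/\Delta)$ z-approximation when the flow graph has an orientation with out-degrees at most Δ. This holds even for general four-index costs, and for those the order 1/Δ is optimal for large constant Δ unless NP ⊆ BPP. We also obtain a constant α < 1 for LINEAR ARRANGEMENT, BISECTION, and layout on a grid of fixed dimension, with arbitrary flows.

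## 1 Introduction

The ratio between the value of a solution and the optimal value changes when a constant is added to the objective function. Zemel [23] proposed measures that do not have this defect. One of them locates a solution between the best and the worst one. Let $c_{\max}$ and $c_{\min}$ be the extreme values of an objective function $c$, and let $R=c_{\max}-c_{\min}$. Following Hassin and Khuller [13], a solution is an *α z-approximation* if its value is within $\alpha R$ of the optimum. The approximation is *bounded* if α is a constant smaller than 1. The number $1-\alpha$ is also called the differential ratio [7].

Hassin and Khuller obtained the factor 1/2 for the directed TSP and for MAXIMUM ACYCLIC SUBGRAPH, and 1/3 for the undirected TSP. The last was later improved to 1/4 [11, 3]. They suggested that the theory of approximation could be developed afresh for this measure. Their arguments rely on special features of each problem, such as patching a cycle cover or reversing an order. We ask what can be guaranteed for quadratic objectives over permutations when no such feature is available.

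In the QAP of Koopmans and Beckmann [15] we are given flows $a(i,j)$ between $n$ facilities, distances $b(k,l)$ between $n$ locations, and placement costs $h(i,k)$. A permutation π has cost

$$c(\pi)=\sum_{i\ne j}a(i,j)\,b(\pi(i),\pi(j))+\sum_i h(i,\pi(i)). \tag{1}$$

The TSP, the permutation version of MAXIMUM ACYCLIC SUBGRAPH, BISECTION and LINEAR ARRANGEMENT are special cases. In the *four-index* QAP of Lawler [16],

$$c(\pi)=\frac12\sum_{i\ne j}Q(i,j;\pi(i),\pi(j))+\sum_i h(i,\pi(i)), \tag{2}$$

where $Q(i,j;k,l)=Q(j,i;l,k)$ is given for $i\neq j$ and $k\ne l$. Form (1) is the case $Q(i,j;k,l)=a(i,j)b(k,l)+a(j,i)b(l,k)$. All data are rational numbers of arbitrary sign.

Under the ratio measure, minimizing (1) admits no constant factor unless P = NP [21]. For maximization with non-negative matrices, Nagarajan and Sviridenko [19] obtained the factor $O(\sqrt n\log^2 n)$. Makarychev, Manokaran and Sviridenko [18] improved it to $O(\sqrt n)$. These ratio bounds do not imply z-approximations. Adding large constants to $a$ and $b$ makes any instance non-negative, but every permutation then has ratio close to 1.

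For arbitrary signs, the closest result we know is that of Barvinok [4]. It approximates $\max_\pi|c(\pi)|$, for $h=0$, within a factor $\varepsilon n$ for any fixed $\varepsilon>0$. Other work compares a solution with the average one, or counts the solutions that it dominates [5, 12].

Our main result (Section 2) is a randomized $1-\Omega(1/\sqrt n)$ z-approximation for every instance of (1). On non-negative instances it recovers the $O(\sqrt n)$ ratio of [18]. It also lowers Barvinok's factor from $\varepsilon n$ to $O(\sqrt n)$. We show that a better exponent would refute a hypothesis about correlated random graphs, which is unproved but is supported by [9]. In Section 3 we replace $\sqrt n$ by the maximum out-degree in an orientation of the flow graph. Thus all instances with planar flow graphs, for example, have a bounded z-approximation. In Section 4 we allow arbitrary flows and obtain bounded z-approximations for a class of geometric distances.

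As in [13], we certify a good solution by exhibiting a bad one. Call two permutations a *β-pair* if their costs differ by at least $\beta R$. The more costly one is then a $1-\beta$ z-approximation for maximization, and the other is one for minimization. Two steps lead to such a pair.

- We group the facilities, and independently the locations, into random pairs. Unless the instance is essentially linear, exchanges inside these pairs expose a constant fraction of $R$. This yields a bilinear problem over matchings with freely chosen signs.
- We prove an inequality for matrices of low rank, which shows that the bilinear problem can be approximated within $O(\sqrt n)$ in spite of cancellations.

Several ingredients come from earlier work. The choice between a packing of stars and a random assignment is the basis of [18, 19]. Bollobás and Scott [6] used families of disjoint transpositions to bound how much the overlap of two graphs can vary. Passing to a multilinear form and choosing one argument at random is familiar from polynomial optimization, see [14].

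## 2 The quadratic assignment problem

We assume $n\ge16$, since smaller instances can be solved by enumeration, and we put $m=\lfloor n/4\rfloor$. The following definitions, and Sections 2.1 and 2.2, apply to the four-index form (2).

A *pairing* consists of $4m$ distinct facilities $i_p^+,i_p^-,j_q^+,j_q^-$ and $4m$ distinct locations $k_u^+,k_u^-,l_v^+,l_v^-$, where $p,q,u,v\in[m]$. In a *random pairing* the two lists are uniform and independent. We identify the superscripts with $\pm1$. A pairing defines the array

$$W(p,q;u,v)=\sum_{s,t,s',t'\in\{\pm1\}} s\,t\,s'\,t'\;Q\big(i_p^{s},j_q^{t};k_u^{s'},l_v^{t'}\big).$$

A *signed matching* is an $m\times m$ matrix with entries in $\{0,\pm1\}$ and at most one non-zero entry in each row and column. It is *perfect* if it has $m$ non-zero entries. For signed matchings $X,Y$ let

$$W(X,Y)=\sum_{p,q,u,v}W(p,q;u,v)X_{pu}Y_{qv},$$

$$\mathrm{val}(Y)=\max_X W(X,Y),\qquad N(W)=\max_Y \mathrm{val}(Y).$$

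Since $X$ can be negated, $|W(X,Y)|\le N(W)$. By choosing suitable signs, we can extend $X$ and then $Y$ to perfect signed matchings without decreasing $W(X,Y)$. For a given $Y$, a best $X$ is found by solving a linear assignment problem with weights $|\sum_{q,v}W(p,q;u,v)Y_{qv}|$. We write $\bar N$ for the expectation of $N(W)$ over a random pairing.

Perfect signed matchings $X,Y$ define a permutation $\pi_{X,Y}$. It sends $i_p^s$ to $k_u^{sX_{pu}}$ whenever $X_{pu}\neq0$, and $j_q^t$ to $l_v^{tY_{qv}}$ whenever $Y_{qv}\ne0$. The at most three remaining facilities are placed in a fixed way.

**Algorithm:**

1. Compute the linear part $\ell$ of $c$ (Section 2.1). Record a permutation that maximizes $\ell$ and one that minimizes it.
2. Repeat the following $O(n^{3/2})$ times. Choose a random pairing and compute $W$. Let $Y_1$ be the output of the star routine (Section 2.2), and let $Y_2$ be a uniformly random perfect signed matching. Let $Y$ be the one with larger val, and let $X$ be a best perfect signed matching for $Y$. Record the four permutations $\pi_{\pm X,\pm Y}$.
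3. Return the recorded permutations of largest and smallest cost.

**Theorem 2.1** *For every instance of (1), with probability at least $1-e^{-n}$ the algorithm returns a β-pair with $\beta=\Omega(1/\sqrt n)$. It is therefore a randomized polynomial time $1-\Omega(1/\sqrt n)$ z-approximation for both minimization and maximization.*

The proof occupies the next three subsections. We have not tried to optimize the constants.

### 2.1 Reduction to signed matchings

**Lemma 2.2** *For every pairing and all perfect signed matchings $X,Y$,*

$$W(X,Y)=c(\pi_{X,Y})-c(\pi_{-X,Y})-c(\pi_{X,-Y})+c(\pi_{-X,-Y}).$$

*Hence two of these four permutations differ in cost by at least $W(X,Y)/2$.*

**Proof:** The right side is $\sum_{x,y\in\{\pm1\}}xy\,c(\pi_{xX,yY})$. Every term of (2) that is independent of $x$ or of $y$ cancels. There remain the interactions between a facility $i_p^s$ and a facility $j_q^t$.

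Let $X_{pu}$ and $Y_{qv}$ be non-zero. These two facilities are placed at $k_u^{s'}$ and $l_v^{t'}$, where $s'=sxX_{pu}$ and $t'=tyY_{qv}$. Thus $xy=sts't'X_{pu}Y_{qv}$, and summing over $s,t,x,y$ gives $W(p,q;u,v)X_{pu}Y_{qv}$. ∎

We now define the linear part of $c$. Consider the space of functions $g(i,j)$ on ordered pairs of distinct elements of $[n]$. Call $g$ *additive* if $g(i,j)=x_i+y_j$ for some vectors $x,y$. The orthogonal complement of the additive functions consists of the *centered* functions, whose row and column sums all vanish.

Let $P$ be the orthogonal projection onto the centered functions, and let $(Sg)(i,j)=g(j,i)$. The operators $P$ and $S$ commute. In a tensor product of operators applied to $Q$, the first factor acts on $(i,j)$ and the second on $(k,l)$. The symmetry of $Q$ then reads $(S\otimes S)Q=Q$. Define

$$Q^\circ=(P\otimes P)Q,\qquad c^\circ(\pi)=\frac12\sum_{i\ne j}Q^\circ(i,j;\pi(i),\pi(j)),\qquad \ell=c-c^\circ .$$

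We have

$$Q-Q^\circ=((I-P)\otimes I)Q+(P\otimes(I-P))Q.$$

This is a sum of four arrays, each independent of one of the four indices. An array $x(i,j;k)$ contributes a multiple of $\sum_i\sum_{j\ne i}x(i,j;\pi(i))$ to $\ell$. An array $x(i;k,l)$ contributes a multiple of $\sum_i\sum_{l\ne\pi(i)}x(i;\pi(i),l)$. The other two cases are symmetric. Therefore $\ell(\pi)=\sum_i h'(i,\pi(i))$ for a matrix $h'$ computable in polynomial time, and Step 1 consists of two linear assignment problems.

The next lemma shows that a random pairing captures the rest of the objective.

**Lemma 2.3** *For every permutation π, $|c^\circ(\pi)|\le1250\,\bar N$.*

**Proof:** Choose a random pairing. For $i\ne j$ and $k\ne l$, put $Z(i,j;k,l)=W(p,q;u,v)$ if $(i,j,k,l)=(i_p^+,j_q^+,k_u^+,l_v^+)$ for some $p,q,u,v$. Otherwise put $Z(i,j;k,l)=0$. Since $m\ge n/5$, the first case has probability

$$\theta=\Big(\frac{m^2}{n(n-1)}\Big)^2\ge\frac1{625}.$$

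Given that case, $(i_p^-,j_q^-)$ is a uniform ordered pair of distinct facilities outside $\{i,j\}$. The corresponding statement holds, independently, for the locations. Hence $\mathbb E Z=\theta G$, where $G=(T\otimes T)Q$ and

$$(Tg)(i,j)=\mathbb E_{i',j'}\big[g(i,j)-g(i',j)-g(i,j')+g(i',j')\big],$$

with $(i',j')$ a uniform ordered pair of distinct elements outside $\{i,j\}$.

Let $X_{pu}=1$ if $\pi(i_p^+)=k_u^+$, let $Y_{qv}=1$ if $\pi(j_q^+)=l_v^+$, and let all other entries be 0. These are signed matchings, and $W(X,Y)=\sum_{i\ne j}Z(i,j;\pi(i),\pi(j))$. Also, each single entry of $W$ is at most $N(W)$ in absolute value. Taking expectations gives

$$\Big|\sum_{i\ne j}G(i,j;\pi(i),\pi(j))\Big|\le625\bar N,\qquad \|G\|_\infty\le625\bar N, \tag{3}$$

where $\|\cdot\|_\infty$ is the largest absolute value of an entry.

It remains to compare $G$ with $Q^\circ$. The operator $T$ annihilates additive functions. If $g$ is centered, then for $i',j'$ ranging outside $\{i,j\}$,

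$$\sum_{i'}g(i',j)=\sum_{j'}g(i,j')=-g(i,j),\qquad \sum_{i'\ne j'}g(i',j')=g(i,j)+g(j,i).$$

So $T=(\lambda I+\mu S)P$, where

$$\mu=\frac1{(n-2)(n-3)},\qquad \lambda=1+\frac2{n-2}+\mu .$$

Since $(S\otimes S)Q^\circ=Q^\circ$, we obtain

$$G=(\lambda^2+\mu^2)\,Q^\circ+2\lambda\mu\,(S\otimes I)Q^\circ. \tag{4}$$

In particular $\|G\|_\infty\ge(\lambda-\mu)^2\|Q^\circ\|_\infty\ge\|Q^\circ\|_\infty$.

Now sum (4) over the $n(n-1)$ entries $(i,j;\pi(i),\pi(j))$. By (3), and since $\mu n(n-1)\le3/2$,

$$2(\lambda^2+\mu^2)\,|c^\circ(\pi)|\le625\bar N+2\lambda\mu\, n(n-1)\|Q^\circ\|_\infty\le625(1+3\lambda)\bar N .$$

The lemma follows because $\lambda\ge1$. ∎

**Lemma 2.4** *Let $\rho\ge1$ and $\beta=1/(40000\rho)$. Suppose a randomized procedure outputs a pairing, not necessarily uniform, and perfect signed matchings $X,Y$ with $\mathbb E\,W(X,Y)\ge\bar N/\rho$. Run it $\lceil n/\beta\rceil$ times, recording the permutations $\pi_{\pm X,\pm Y}$, and record also a maximizer and a minimizer of $\ell$. With probability at least $1-e^{-n}$, the recorded permutations contain a β-pair.*

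**Proof:** Let $F=\max_\pi|c^\circ(\pi)|$. The extreme values of $\ell$ differ by at least $R-2F$. So the costs of its maximizer and minimizer differ by at least $R-4F$. If $F\le R/8$, they form a $\frac12$-pair.

Otherwise $\bar N\ge R/10000$ by Lemma 2.3. Consider the difference between the largest and the smallest cost recorded in one run. It lies in $[0,R]$, and by Lemma 2.2 its expectation is at least $\bar N/(2\rho)\ge2\beta R$. It is therefore at least $\beta R$ with probability at least β. All runs fail with probability at most $(1-\beta)^{n/\beta}\le e^{-n}$. ∎

### 2.2 Stars

Define

$$\Gamma(W)=\max_{\varphi,\sigma}\ \sum_p\ \max_q\,|W(p,q;\varphi(p),\sigma(q))|,$$

where φ and σ range over the permutations of $[m]$. Each $p$ is credited with a single $q$, so the credited pairs form disjoint stars.

**Lemma 2.5** *For every array $W$, a randomized polynomial time routine finds a perfect signed matching $Y$ with $\mathbb E\,\mathrm{val}(Y)\ge\Gamma(W)/160$.*

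**Proof:** Use non-negative variables $x_{pu,qv}$ and $y_{qv}$. Maximize $\sum|W(p,q;u,v)|\,x_{pu,qv}$ subject to the following constraints.

- The matrix $(y_{qv})$ has row and column sums at most 1.
- For each $(q,v)$, the matrix $(x_{pu,qv})_{p,u}$ has row and column sums at most $y_{qv}$.
- The matrix $(\sum_{q,v}x_{pu,qv})_{p,u}$ has row and column sums at most 1.

A choice of φ, σ and one $q$ for each $p$ gives a feasible 0/1 solution. So the optimum of this linear program is at least $\Gamma(W)$.

Take an optimal solution. *Mark* each pair $(q,v)$ independently with probability $y_{qv}/4$. For each marked pair, *activate* each quadruple $(pu,qv)$ independently with probability $x_{pu,qv}/(10y_{qv})$. An active quadruple $(pu,qv)$ *survives* if no other marked pair uses $q$ or $v$, and no other active quadruple uses $p$ or $u$.

A quadruple is active with probability $x_{pu,qv}/40$. Condition on this event. The expected number of other marked pairs using $q$ or $v$ is at most $1/2$. The expected number of other active quadruples using $p$ is at most $1/10+1/40=1/8$, where the first term accounts for those with the same $(q,v)$. The same bound holds for $u$. So the conditional probability of survival is at least $1/4$, and the unconditional probability is at least $x_{pu,qv}/160$.

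The survivors have distinct indices $p$ and distinct indices $u$, and the set of their pairs $(q,v)$ is a matching. Extend this matching to a perfect one, and give its entries independent uniform signs. This is $Y$. For a survivor $(pu,qv)$, condition on $Y_{qv}$ and apply Jensen's inequality to the other signs. This gives

$$\mathbb E_{\rm signs}\Big|\sum_{q',v'}W(p,q';u,v')Y_{q'v'}\Big|\ge|W(p,q;u,v)|.$$

The pairs $(p,u)$ of the survivors form a matching, so $\mathrm{val}(Y)$ is at least the sum of the absolute values on the left. Taking expectations proves the lemma. ∎

### 2.3 Matrices of low rank

Stars do well when a few terms dominate the sum over $q$. We show that otherwise a random $Y$ does well, provided the matrices $W(p,\cdot\,;u,\cdot)$ have low rank.

We start with a weighted and truncated version of a known principle, that a matrix close to the identity has high rank (see [1]). We use the inequality $(\operatorname{tr}H)^2\le\operatorname{rank}(H)\sum_{q,v}H_{qv}^2$. It holds for every real square matrix, by Cauchy–Schwarz applied to the singular values.

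**Lemma 2.6** *Let $H$ be a square matrix of rank at most $r$ with all diagonal entries 1. For every probability vector γ,*

$$\sum_{q,v}\gamma_q\gamma_v\min\{1,H_{qv}^2\}\ge\frac1{8r}.$$

**Proof:** Suppose not, and let $t=4r$. Draw $t$ indices independently from γ. They define a $t\times t$ matrix $H'$ of rank at most $r$ with unit diagonal. The sum of $\min\{1,x^2\}$ over its off-diagonal entries $x$ has expectation less than $t^2/(8r)=t/2$. Fix a draw for which the sum is less than $t/2$.

For each off-diagonal entry of absolute value greater than 1, delete its row and the column with the same index. There remains a principal submatrix of order $t'>t/2$. Its trace is $t'$, and the sum of the squares of its entries is less than $t'+t/2<2t'$. Hence $t'^2<2rt'$, so $t'<2r=t/2$, a contradiction. ∎

**Lemma 2.7** *Let $C$ be an $m\times m$ matrix of rank at most $r$, with $m\ge2$. Let $Y$ be a uniformly random perfect signed matching. For every permutation σ,*

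$$\sum_q|C_{q\sigma(q)}|\le\sqrt{rm}\,\Big(\max_q|C_{q\sigma(q)}|+13\,\mathbb E\Big|\sum_{q,v}C_{qv}Y_{qv}\Big|\Big).$$

**Proof:** Permuting columns and negating rows change neither the rank nor the expectation. So we may assume that σ is the identity and that $\gamma_q=C_{qq}\ge0$. If all $\gamma_q$ vanish there is nothing to prove, so we scale to $\sum_q\gamma_q=1$. We may also assume $\max_q\gamma_q\le1/\sqrt{rm}$, since otherwise the first term on the right suffices.

Let $D_{qv}=\min\{C_{qv}^2,\gamma_q\gamma_v\}$. Apply Lemma 2.6 to the matrix $C_{qv}/\sqrt{\gamma_q\gamma_v}$, restricted to the indices where γ is positive. It gives $\sum_{q,v}D_{qv}\ge1/(8r)$.

Let τ be the uniform permutation underlying $Y$. Put $U=\sum_qD_{q\tau(q)}$ and $\eta=\mathbb EU$. Then

$$\eta=\frac1m\sum_{q,v}D_{qv}\ge\frac1{8rm},\qquad \max_{q,v}D_{qv}\le\frac1{rm}\le8\eta .$$

Separating the square terms from the cross terms, we get

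$$\mathbb EU^2\le8\eta\cdot\eta+\frac{(m\eta)^2}{m(m-1)}\le10\eta^2 .$$

By Hölder's inequality $\eta\le(\mathbb E\sqrt U)^{2/3}(\mathbb EU^2)^{1/3}$, so $\mathbb E\sqrt U\ge\sqrt{\eta/10}$.

Khintchine's inequality, with the constant of Szarek [22], states that $\mathbb E|\sum_q\epsilon_qx_q|\ge(\frac12\sum_qx_q^2)^{1/2}$ for independent uniform signs $\epsilon_q$. We apply it for each fixed τ and use $C_{qv}^2\ge D_{qv}$:

$$\mathbb E\Big|\sum_{q,v}C_{qv}Y_{qv}\Big|\ge\frac{\mathbb E\sqrt U}{\sqrt2}\ge\frac1{\sqrt{160\,rm}}\ge\frac1{13\sqrt{rm}} .$$

This is the required bound. ∎

**Proof of Theorem 2.1:** Fix a pairing. In form (1), $Q$ is a sum of two products, each of a function of $(i,j)$ and a function of $(k,l)$. Hence

$$W(p,q;u,v)=A_{pq}B_{uv}+A'_{pq}B'_{uv}$$

for some matrices $A,B,A',B'$. For fixed $p$ and $u$, the matrix $(W(p,q;u,v))_{q,v}$ therefore has rank at most 2.

Let φ and σ be the permutations underlying perfect signed matchings that attain $N(W)$. Apply Lemma 2.7 for each $p$, with $u=\varphi(p)$, and then Lemma 2.5:

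$$\begin{aligned}
N(W)&\le\sum_p\sum_q|W(p,q;\varphi(p),\sigma(q))|\\
&\le\sqrt{2m}\,\Big(\Gamma(W)+13\,\mathbb E\sum_p\Big|\sum_{q,v}W(p,q;\varphi(p),v)(Y_2)_{qv}\Big|\Big)\\
&\le\sqrt{2m}\,\big(160\,\mathbb E\,\mathrm{val}(Y_1)+13\,\mathbb E\,\mathrm{val}(Y_2)\big)\\
&\le173\sqrt{2m}\;\mathbb E\,\mathrm{val}(Y).
\end{aligned}$$

Now average over the pairing. Since $m\le n/4$, one round of Step 2 satisfies the hypothesis of Lemma 2.4 with $\rho=123\sqrt n$. That lemma completes the proof. ∎

**Remark:** If $c$ is a sum of $r$ objectives of form (1), the rank is at most $2r$, and the same proof gives $\beta=\Omega(1/\sqrt{rn})$.

**Corollary 2.8** *For every instance of (1), a permutation whose value $|c(\pi)|$ is within a factor $O(\sqrt n)$ of the largest possible can be found in randomized polynomial time.*

**Proof:** Let $M$ be the larger of the two values of $|c|$ on a β-pair. Then $R\le2M/\beta$, so $\max_\pi|c(\pi)|\le M+R\le3M/\beta$. ∎

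This is the improvement on [4] mentioned in the introduction. For non-negative data it is the guarantee of [18].

### 2.4 Hardness

On a non-negative maximization instance, a $1-\beta$ z-approximation π satisfies

$$c(\pi)\ge\beta c_{\max}+(1-\beta)c_{\min}\ge\beta c_{\max}. \tag{5}$$

So any asymptotic improvement of Theorem 2.1 would also improve the ratio in [18]. There is more specific evidence that the exponent is right.

Two graphs are *κ-correlated with density $q$* if they are generated as follows. The first is a random graph $G(n,q)$. Independently for each pair of vertices, the second graph copies the first with probability κ, and otherwise has an edge with probability $q$. The vertices of the second graph are then permuted uniformly at random. To *detect* the correlation is to distinguish such a pair from two independent copies of $G(n,q)$, with error probability $o(1)$.

Ding and Li [10] give a polynomial time matching algorithm for constant κ when the average degree is a fixed power of $n$. Ding, Du and Li [9] give evidence, through a lower bound for polynomials of degree $O(1/\kappa)$, that detection is hard when κ tends to zero. The hypothesis we use is that detection in polynomial time is impossible when κ is a fixed negative power of $n$, at the densities below. The reduction is elementary.

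**Theorem 2.9** *Fix $0<\varepsilon<\delta\le\frac12$. Suppose a polynomial time algorithm finds, with probability $1-o(1)$, a $1-n^{\varepsilon-\delta}$ z-approximation for maximizing (1) whenever $h=0$ and $a,b$ are adjacency matrices of graphs with degrees at most $2n^\delta$. Then correlation $n^{-\varepsilon/2}$ can be detected in polynomial time at density $n^{\delta-1}$.*

**Proof:** Let $a,b$ be the adjacency matrices of the two graphs. In both distributions the degree bound holds with probability $1-o(1)$. The number $c(\pi)/2$ counts the edges of the first graph that π maps to edges of the second.

For independent graphs and a fixed π, this number is binomial with mean at most $n^{2\delta}/2\le n/2$. For large $n$ it reaches $t=n\ln n$ with probability at most $(en/2t)^t\le e^{-2t}$. Since $n!\le e^t$, with probability $1-o(1)$ every permutation has $c(\pi)/2<n\ln n$.

For correlated graphs, the number at the hidden permutation is binomial with mean at least $\kappa q\binom n2$. With probability $1-o(1)$ it is at least $n^{1+\delta-\varepsilon/2}/3$. By (5), the algorithm then returns π with $c(\pi)/2\ge n^{1+\varepsilon/2}/3$. Comparing $c(\pi)/2$ with $n\ln n$ distinguishes the two cases. ∎

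Taking $\delta=\frac12$ shows that, under the hypothesis, the exponent in Theorem 2.1 is optimal.

## 3 Sparse flow graphs

We now return to the four-index form (2). Its *flow graph* joins two facilities $i,j$ if $Q(i,j;k,l)\ne0$ for some $k,l$. We assume that the edges can be oriented with all out-degrees at most Δ, where $\Delta\ge1$. Forests and cycles have $\Delta=1$, and planar graphs have $\Delta\le3$. The maximum degree may be arbitrarily large.

**Algorithm:** Proceed as in Section 2, with the following change in Step 2. Apply the star routine both to $W$ and to its transpose $W^*(q,p;v,u)=W(p,q;u,v)$. Complete each output by a best signed matching for the other side, and keep the better of the two solutions. Use $O(n^2)$ rounds.

**Theorem 3.1** *Suppose the flow graph of an instance of (2) has an orientation with out-degrees at most Δ. With probability at least $1-e^{-n}$, the algorithm gives a $1-\Omega(1/\Delta)$ z-approximation for both minimization and maximization.*

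**Proof:** We may assume $\Delta\le n$. Fix a pairing. Call $(p,q)$ *live* if an edge of the flow graph joins $\{i_p^+,i_p^-\}$ to $\{j_q^+,j_q^-\}$. For all other pairs, $W(p,q;u,v)=0$.

Charge a live pair to $p$ if some such edge is directed out of $i_p^+$ or $i_p^-$, and to $q$ otherwise. Each $p$ and each $q$ is charged at most $2\Delta$ times. Let φ and σ underlie perfect signed matchings that attain $N(W)$. Then

$$N(W)\le\sum_{(p,q)\text{ live}}|W(p,q;\varphi(p),\sigma(q))|\le2\Delta\big(\Gamma(W)+\Gamma(W^*)\big).$$

By Lemma 2.5, the better solution has expected value at least $N(W)/(640\Delta)$. Lemma 2.4 applies with $\rho=640\Delta$. ∎

In particular, every four-index instance has a $1-\Omega(1/n)$ z-approximation.

Under the hypothesis of Section 2.4, Theorem 2.9 shows that the exponent of Δ is optimal when Δ is a fixed power of $n$ up to $\sqrt n$, even in form (1). For four-index costs and constant Δ, a standard assumption suffices.

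**Theorem 3.2** *Let Δ be a sufficiently large constant. Unless NP ⊆ BPP, there is no randomized polynomial time $1-4/\Delta$ z-approximation for maximizing (2) on flow graphs of maximum degree Δ.*

**Proof:** Consider MAX 2-CSP over an arbitrary alphabet, with each variable in at most Δ constraints. Lee and Manurangsi [17] proved that approximating it within a factor $\Delta/3-o(\Delta)$ is NP-hard under randomized reductions.

Given such an instance, create a location $(i,x)$ for each variable $i$ and value $x$. The facilities are the variables, together with enough dummy facilities. Let $Q(i,j;(i,x),(j,y))$ be the number of constraints on $i,j$ that are satisfied by the values $x,y$. Let all other costs be zero.

Then $c_{\max}$ is the optimum of the CSP, and each permutation π yields an assignment satisfying at least $c(\pi)$ constraints. By (5), a $1-4/\Delta$ z-approximation would approximate the CSP within a factor $\Delta/4$. ∎

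## 4 Linear arrangement, grid layout and bisection

In this section the flows and placement costs in (1) are arbitrary, and the distances are restricted. We scale $b$ so that its largest entry is 1.

We say that $b$ is of *negative type* if $b(k,l)=\|x_k-x_l\|^2$ for some vectors $x_k$ in a Euclidean space. Both Euclidean and rectilinear distances have this property [8]. We say that $b$ is *γ-separated* if there are disjoint sets $L^+,L^-$, each of at least $\gamma n$ locations, and a number $b_0$ such that

- distances inside $L^+$ and inside $L^-$ are at most $b_0$, and
- distances between $L^+$ and $L^-$ are at least $b_0+\gamma$.

For a matrix $A$ let $\|A\|=\max\sum_{p,q}A_{pq}s_pt_q$, where $s_p,t_q\in\{\pm1\}$. We use two known facts, both of which can be found in Alon and Naor [2]. Grothendieck's inequality gives $|\sum A_{pq}\langle\xi_p,\zeta_q\rangle|\le2\|A\|$ for all vectors $\xi_p,\zeta_q$ of length at most 1. Also, a randomized polynomial time algorithm finds signs whose expected value is at least $\|A\|/2$. Semidefinite programming was used earlier by Nesterov [20] to z-approximate quadratic functions on the cube.

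**Theorem 4.1** *Fix $\gamma>0$. Suppose $b$ is of negative type and γ-separated, with the sets $L^+,L^-$ given. Then (1) has a randomized polynomial time $1-\Omega(\gamma^3)$ z-approximation for both minimization and maximization, for arbitrary $a$ and $h$.*

**Proof:** We may assume $\gamma n\ge2$. Since $b$ is symmetric, every pairing gives $W(p,q;u,v)=A_{pq}B_{uv}$, where

$$A_{pq}=\sum_{s,t}st\,\big(a(i_p^s,j_q^t)+a(j_q^t,i_p^s)\big),$$

$$B_{uv}=\sum_{s,t}st\,b(k_u^s,l_v^t)=-2\,\big\langle x_{k_u^+}-x_{k_u^-},\;x_{l_v^+}-x_{l_v^-}\big\rangle .$$

The differences in the inner product have length at most 1. So for any signed matchings, $W(X,Y)=-2\sum A_{pq}\langle\xi_p,\zeta_q\rangle$ for some vectors of length at most 1. Grothendieck's inequality gives $\bar N\le4\,\mathbb E\|A\|$.

This bound involves only the facilities, so we are free to pair the locations as we wish. Choose the facilities of the pairing at random. Let $m'=\lfloor\gamma n/2\rfloor$, and note that $\gamma m\le m'\le m$. Choose the locations so that $k_u^+,l_u^+\in L^+$ and $k_u^-,l_u^-\in L^-$ for all $u\le m'$. Then $B_{uv}\le-2\gamma$ for all $u,v\le m'$.

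Find signs $s_p,t_q$ for $A$ by the algorithm of [2]. Negate the $s_p$ if necessary, so that $V=\sum A_{pq}s_pt_q\ge0$. Let φ and σ be independent uniform permutations of $[m]$. Put $X_{p\varphi(p)}=-s_p$ when $\varphi(p)\le m'$, put $Y_{q\sigma(q)}=t_q$ when $\sigma(q)\le m'$, and let all other entries be 0. Then

$$\mathbb E_{\varphi,\sigma}W(X,Y)=\frac V{m^2}\sum_{u,v\le m'}(-B_{uv})\ge2\gamma^3V .$$

Over all random choices, $\mathbb E\,W(X,Y)\ge\gamma^3\,\mathbb E\|A\|\ge\gamma^3\bar N/4$. Extend $X$ and $Y$ to perfect signed matchings, and apply Lemma 2.4 with $\rho=4/\gamma^3$. ∎

**Corollary 4.2** *The following problems have randomized bounded z-approximations, for minimization and for maximization, with weights of arbitrary sign:* BISECTION, LINEAR ARRANGEMENT, *and (1) with locations $[g]^d$ under Euclidean or rectilinear distance, for each fixed $d$.*

**Proof:** For BISECTION, place half of the locations at one point and half at another. These distances are $\frac12$-separated.

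For the grid, take $L^+$ and $L^-$ to be opposite corner subcubes with $\lceil g/4\rceil$ points on a side. After scaling, distances inside each are at most $\frac14$, and distances between them are at least $\frac12$. So $\gamma=4^{-d}$ is admissible. LINEAR ARRANGEMENT is the case $d=1$. ∎

## 5 Concluding remarks

Under the ratio measure, the $O(\sqrt n)$ guarantee for the QAP depends on the direction of optimization and on the signs of the data. Under the z-measure, a guarantee of the same order holds for every instance of (1). Our constants are poor, and for the TSP the special-purpose algorithms of [13, 3] remain far better.

Three questions remain. The first is whether the exponent 1/2 can be proved optimal under a worst-case assumption. The second is whether unrestricted four-index instances admit a guarantee better than the $1-\Omega(1/n)$ of Section 3. The third is to characterize the families of distance matrices that allow a bounded z-approximation for all flows.
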